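# Constant-Factor Optimal Zoning and the Value of Microhubs in On-Time Meal Delivery under Arbitrary Planar Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, the shortest delivery time that a platform can promise to a given share of its customers. The result holds for every origin–destination distribution, demand rate, fleet size and set of microhubs. We assume stationary Poisson orders in the Euclidean plane, unlimited carrying capacity and no handling times. The comparisons give up an arbitrarily small share $\varepsilon$ of on-time orders, and the constants depend on $\varepsilon$.

The optimum over all dispatch policies is characterized by a deterministic covering problem. It is matched by fixed delivery zones that use the same fleet and transfer each package at most once. We then determine the worst-case order of the value of transshipment. With $m$ deliverers and $N$ restaurants, $H$ well-placed microhubs come within a factor of order $1+\min\{(m/(H+1))^{1/2},(N/(H+1))^{1/4}\}$ of unrestricted transshipment, and this factor is sharp. For gravity-type demand with one characteristic order length, the cost of lacking a microhub is expressed through products of local restaurant-side and customer-side route lengths. For the mean waiting time in a bounded region, we prove a weaker guarantee, with a squared logarithmic factor and an additive crossing time.

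## 1 Introduction

A meal delivery platform can have each package carried by one deliverer from restaurant to customer, or it can let packages change hands at a microhub. Shi and Xu (2024) proposed a design of the second kind, in which deliverers stay in fixed sub-areas around one central microhub. They compared it with a nearest-point rule, using continuous approximations for an isotropic market. Transshipment came out ahead when demand is high, supply is low or orders are long. They left heterogeneous demand, microhub location and multiple microhubs for future research.

A comparison between two particular rules cannot tell whether the gain comes from the microhub or from a weak benchmark. Nor can it tell how much fixed sub-areas lose against a dispatcher who redraws every route as orders arrive. Both questions concern the best possible policy. They are hardest to approach in the markets of practical interest, where restaurants are clustered, customers are unevenly spread, and destinations depend on origins.

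This study answers both questions up to constant factors. We measure service by the shortest delivery time that can be met for a share $p$ of orders. The model has stationary Poisson arrivals, Euclidean travel, unlimited carrying capacity and no handling times. There are three main results.

1. **Optimal performance (Theorem 1).** Let $r$ be the distance that the fleet can drive per order. The optimal promise has the order of the smallest $w$ such that $m$ routes of length $w$, each widened by $\min\{r,w\}$, can carry the demand. Fixed zones with at most one transfer achieve this order. The demand distribution is arbitrary. The comparison loses a share $\varepsilon$ of on-time orders, and the constants depend only on $\varepsilon$.
2. **The value of microhubs (Theorem 2).** In the same sense, we find the largest possible ratio between the optimum with $H\ge0$ well-placed microhubs and the optimum with unrestricted transshipment. The ratio is sharp jointly in the numbers of deliverers, restaurants and microhubs and in the load per deliverer.
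3. **A formula for gravity markets (Theorem 3).** Suppose that orders have one characteristic length and that origins and destinations are nearly independent at that scale. Then the optimum separates into a workload term and a pairing term, and microhubs affect only the latter. Here the lower bound loses a share of order $\sqrt\varepsilon$.

Section 2 reviews related work. Section 3 sets out the model and characterizes its optimum. Section 4 bounds the value of transshipment, Section 5 analyzes gravity markets, and Section 6 concludes. All proofs are in Appendix A.

## 2 Literature Review

### 2.1 Distribution systems without transshipment

Daganzo (1978) approximated the performance of several many-to-many dispatch rules, one of which is the benchmark of Shi and Xu (2024). Bounds on optimal dynamic routing go back to Bertsimas and van Ryzin (1991, 1993). They treat requests that need a single visit, and obtain policies of optimal order in light and heavy traffic. Waisanen, Shah and Dahleh (2008) studied pickup and delivery with uniformly distributed endpoints and arrival rate $\Lambda$. For policies that separate assignment from routing, they obtained delays of order $\Lambda/m^{3/2}$ by dedicating vehicles to pairs of cells.

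Fixed routes have also been compared with adaptive ones for single-visit requests. Shmoys and Talwar (2008) gave a constant-factor approximation for the a priori traveling salesman problem. Cachon, Cetin and Yu (2026) consider one vehicle and uniform demand in heavy traffic. They show that a fixed covering route has optimal order once the service radius reaches the travel allowance per request. The same allowance is the width of our zones.

### 2.2 Distribution systems with transshipment

Daganzo (1987) analyzed terminals in many-to-many networks by continuous approximation. Waisanen, Shah and Dahleh (2006) studied how relays between vehicles improve the delay scaling under uniform demand.

For static instances, Nakao and Nagamochi (2008) bounded the travel saved by one transshipment point by a factor proportional to the square root of the number of routes. Gørtz, Nagarajan and Ravi (2011) exhibited a makespan gap of order $\sqrt m$ on a star network. They also gave a constant-factor approximation for uncapacitated vehicles with unrestricted transshipment on minor-free networks. Square-root gaps, the pairing of route pieces, and the use of a sparse set of transfer points (our Lemma 2) are therefore known ideas.

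These results concern uniform demand, single-visit requests or a given list of orders. To our knowledge, none characterizes the dynamic pickup-and-delivery optimum for general demand and a prescribed set of transfer points. We borrow two further tools. The first is counting discretized curves to bound how many random points a curve can visit, as in Arias-Castro et al. (2005). The second is the quadratic drift analysis of maximal scheduling, as in Neely (2009).

## 3 Meal Delivery System with Microhubs

This section defines the dispatch problem, introduces a deterministic counterpart, and relates the two. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripts indicate other dependence.

### 3.1 Orders, deliverers and policies

Orders arrive as a Poisson process of rate $\Lambda$. Each has an origin $o$ and a destination $d$. The pairs $(o,d)$ are drawn independently from an arbitrary Borel probability measure $\mu$ on $\mathbb R^2\times\mathbb R^2$. The *share* of a set of orders is its $\mu$-measure.

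There are $m$ deliverers, who start at deterministic positions chosen by the platform. Distances are measured in travel time, so speeds are at most one. Carrying capacity is unlimited and handling takes no time.

The microhubs form a closed set $\mathcal H\subseteq\mathbb R^2$. A package can be collected once its order has arrived, and it moves only with a deliverer. Before delivery it may be set down or handed over only at points of $\mathcal H$, any number of times. Thus $\mathcal H=\emptyset$ forbids transshipment. The case $\mathcal H=\mathbb R^2$, denoted by the subscript "all", allows it everywhere.

A *policy* is any dispatch and routing rule, possibly randomized, that does not use information about future orders. Its *on-time rate* for a promise $w$ is
$$
\limsup_{t\to\infty}\frac1{\Lambda t}\,\mathbb E\,\#\{\text{orders arriving in }[0,t]\text{ and delivered within time }w\text{ of arrival}\}.
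$$
No requirement is placed on the remaining orders. The *optimal promise* $T_{\mathcal H}(p)$ is the infimum of those $w>0$ for which some policy has on-time rate at least $p$.

### 3.2 Zoning plans

The distance that the fleet can drive per order is
$$
r=m/\Lambda .
$$

A *route* is a polygonal path, possibly a single point. Its *zone of width $\rho$* is the set $Z(\gamma,\rho)$ of points within distance $\rho$ of the route $\gamma$. Zones may overlap. A family of routes $\gamma_i$ with zones $Z_i$ *carries* an order $(o,d)$ in either of two cases:

- *Directly:* $o$ and $d$ lie in the same zone.
- *Through a microhub:* $o\in Z_i$, $d\in Z_k$, and $\gamma_i$ and $\gamma_k$ pass through a common point of $\mathcal H$.

A *plan of scale $w$* consists of $m$ routes of length at most $w$, with zones of width $\min\{r,w\}$. Define
$$
\Theta_{\mathcal H}(p)=\inf\{w>0:\text{ some plan of scale }w\text{ carries a share at least }p\}. \tag{1}
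$$
This is a purely geometric quantity. The demand rate enters it only through the width of the zones.

A *zoned policy* gives each deliverer one route permanently. On arrival, an order is either left aside or labeled with a pickup route and a drop-off route that carry it. The labeling depends only on $(o,d)$ and independent coin flips. Time is divided into periods of length $P$. At the end of each period, the platform releases a maximal set of waiting labeled orders such that no route receives more than $K$ pickups or more than $K$ drop-offs.

A released order is collected in the next period and left at its microhub if it needs one. It is delivered in the period after that. In each period a deliverer drives twice around a closed tour that contains the route and that period's stops, loading on the first lap and unloading on the second.

### 3.3 System performance

**Theorem 1.** *For all $\mu,\Lambda,m,\mathcal H$ and all $0<\varepsilon<p\le1$,*
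$$
\Theta_{\mathcal H}(p-\varepsilon)\le C\varepsilon^{-2}\,T_{\mathcal H}(p),
\qquad
T_{\mathcal H}(p-\varepsilon)\le C\varepsilon^{-2}\,\Theta_{\mathcal H}(p). \tag{2}
$$
*The second bound is achieved by zoned policies. In particular, suppose that some policy has on-time rate $p$ for a promise $w$. Then a zoned policy with the same fleet, speed and microhubs has on-time rate at least $p-\varepsilon$ for the promise $C\varepsilon^{-4}w$.*

The theorem needs no density and no limiting regime. Fixed zones, cyclic batches and a single transfer are the ingredients of the design of Shi and Xu. Once the zones are fitted to the demand and direct delivery is allowed, these ingredients suffice in every market of the model.

The reason is that a dispatcher has little freedom at resolutions coarser than $r$. At resolution $\rho$, the motion of the entire fleet can be recorded with $O(r/\rho)$ bits per order. When $\rho$ is a large multiple of $r$, this is too little information to fit the routes to the particular orders that arrived. Routes that served those orders must then pass near most orders that might have arrived.

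The same method gives a weaker statement about the mean. We define the mean waiting time, as in Little's law, to be the upper limit of the expected time-average number of outstanding orders, divided by $\Lambda$.

**Proposition 1.** *Suppose that all origins, destinations and microhubs lie in a square of side $R$, and let $J=\lceil\log_2(2+\Lambda R/m)\rceil$. If some policy has mean waiting time $W$, then the same fleet can serve all orders with mean waiting time at most $CJ^2(W+R)$. It does so by sharing its time among $J+1$ fixed systems of zones, with at most one transfer per order.*

Here $\Lambda R/m$ is the number of orders that arrive per deliverer in the time needed to cross the region.

## 4 The Value of Transshipment

Theorem 1 allows optimal policies to be compared with one another. Say that the market has at most $N$ restaurants if the origins are concentrated on at most $N$ points, where $N=\infty$ is allowed. For $H\ge0$ microhubs and a load $b\ge1$, put
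$$
h=\max\{H+1,\ m/b\},\qquad G=1+\min\left\{\Big(\frac mh\Big)^{1/2},\ \Big(\frac Nh\Big)^{1/4}\right\}. \tag{3}
$$

**Theorem 2.**

*(a) Consider any market with at most $N$ restaurants. Let $0<\varepsilon<p<1$ and $b=1+\Lambda T_{\rm all}(p)/m$. For every integer $H\ge0$ there is a set $\mathcal H$ of at most $H$ microhubs such that*
$$
T_{\mathcal H}(p-\varepsilon)\le C_\varepsilon\, G\; T_{\rm all}(p).
$$

*(b) Let $m,N,H,b$ be any values with $G\ge4$. There is a market with at most $N$ restaurants and $\Lambda/m\le b$ in which $T_{\rm all}(p)\le C_p$ for every $p<1$, whereas $T_{\mathcal H}(1/2)\ge cG$ for every set $\mathcal H$ of at most $H$ microhubs.*

The case $H=0$ compares transshipment with the best policy that does without it. Each of the three sides of the market then caps the gain. The gain is at most of order $\sqrt m$ in the number of deliverers, $N^{1/4}$ in the number of restaurants, and $\sqrt b$ in the customer orders that arrive per deliverer during one promise time.

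The proof also gives a placement rule that attains the bound. Divide the region into squares whose side has the order of $T_{\rm all}(p)$. Depending on which term of (3) is smallest, put the microhubs in the squares with the most restaurants, or in those with the most nearby routes in a plan for unrestricted transshipment.

## 5 Analysis of Gravity Markets

Theorem 2 describes the worst case. This section identifies what determines the gain in a given market, for a class that allows arbitrary clustering of restaurants and customers.

### 5.1 Workload and pairing

Tile the plane by half-open squares of side $\sigma$. A *block* is a product $e=S\times S'$ of two such squares. We call $\mu$ a *gravity market* with parameters $\sigma>0$ and $\kappa\ge1$ if two conditions hold.

- On every block, $\mu$ has a density with values in $[1/\kappa,\kappa]$ with respect to some product measure.
- The mean order length is at most $\kappa\sigma$, and at least half of the orders have length at least $\sigma/\kappa$.

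The first condition holds with $\kappa=2$ whenever
$$
\mu(\mathrm do,\mathrm dd)\propto \exp\!\big(-|o-d|^2/2\sigma^2\big)\,\alpha(\mathrm do)\,\beta(\mathrm dd), \tag{4}
$$
whatever the restaurant distribution $\alpha$ and the customer distribution $\beta$. Indeed, on a block with center $(o_0,d_0)$, the kernel is a function of $o$ times a function of $d$ times $\exp((o-o_0)\cdot(d-d_0)/\sigma^2)$. The last exponent lies in $[-1/2,1/2]$. Model (4) is a heterogeneous version of the Rayleigh distance profile that Shi and Xu fitted to their data.

For a bounded set $A$, let $L(A)$ be the infimum of the lengths of routes that pass within $r$ of every point of $A$. Define $\Phi_{\mathcal H}(p)$ as the infimum of those $w>0$ for which one can choose a Borel rectangle $A_e\times B_e$ in each block $e$, possibly empty, such that
$$
\sum_e L(A_e)L(B_e)\le mw^2,\qquad
\mu\Big(\{\operatorname{dist}(o,\mathcal H)\le w\}\cup\bigcup_e A_e\times B_e\Big)\ge p. \tag{5}
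$$

**Theorem 3.** *Consider a gravity market with any $\Lambda$, $m$ and $\mathcal H$, and put*
$$
M(\varepsilon)=\max\{\Theta_{\rm all}(1-\varepsilon),\ \Phi_{\mathcal H}(1-\varepsilon)\}.
$$
*For $0<\varepsilon<(12\kappa^3)^{-2}$,*
$$
M(6\kappa^3\sqrt\varepsilon)\le C_{\kappa,\varepsilon}\,T_{\mathcal H}(1-\varepsilon),\qquad
T_{\mathcal H}(1-5\varepsilon)\le C_{\kappa,\varepsilon}\,M(\varepsilon).
$$

The first term in $M$ measures workload. By Lemma 2 below, up to a constant factor it asks only that the zones reach both endpoints and that orders be no longer than the routes. The second term measures the cost of pairing. Away from the microhubs, every stretch of restaurants must share a route with every nearby stretch of customers. Microhubs should therefore cover the places where the *product* of the two route lengths is large. A district with many orders from a single restaurant contributes nothing to this product.

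### 5.2 A city with finitely many restaurants

Let the city be a square of side $R$, with demand given by (4). Customers are uniform. Restaurants have equal weights and sit at the centers of a $\sqrt N\times\sqrt N$ grid, or are uniform if $N=\infty$. Assume $R/\sqrt N\le\sigma\le R$, and put
$$
X=\sigma\min\left\{\frac{\Lambda R}{m^{3/2}},\ \frac{(\Lambda R)^{1/2}N^{1/4}}{m}\right\}.
$$

**Proposition 2.** *In this city, for every $0<p<1$ and up to factors depending only on $p$,*
$$
\inf_{|\mathcal H|\le H}T_{\mathcal H}(p)\ \asymp\ \sigma+\frac R{\sqrt m}+\frac{\Lambda R^2}{m^2}+\min\Big\{X,\ \frac R{\sqrt H}\Big\}, \tag{6}
$$
*where $R/\sqrt0=\infty$. A square grid of microhubs attains this order.*

One central microhub thus improves the optimum by a large factor exactly when $X\gg R+\Lambda R^2/m^2$. For $N=\infty$ this means $\Lambda\sigma\gg m^{3/2}$ and $\sigma\gg R/\sqrt m$. These conditions agree with the advantage that Shi and Xu observed for high demand and long orders.

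For finite $N$, however, $X$ eventually grows like $\sqrt\Lambda$, while the workload grows like $\Lambda$. The gain is again bounded by a constant once $\Lambda\ge\sigma^2m^2\sqrt N/R^3$. With finitely many restaurants, large gains from a microhub are confined to an intermediate range of demand.

## 6 Conclusion

This paper reduces optimal on-time dispatch, with any set of microhubs and any planar demand distribution, to covering the demand by $m$ widened routes. The reduction loses a constant factor and a small share of on-time orders. It shows that fixed zones with one transfer suffice, and it yields the worst-case order of the value of transshipment. For gravity markets it also identifies where that value arises.

Several questions remain. The constants are not optimized, so the results cannot confirm or refute percentage savings in a particular city. Capacity limits, handling times and time-varying demand are outside the model. We give no efficient algorithm for problem (1) under general demand. Finally, we do not know whether the logarithmic factor in Proposition 1 is necessary.

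## Nomenclature

| Notation | Description |
|---|---|
| $\Lambda,\ \mu$ | Order arrival rate and origin–destination distribution |
| $m,\ N,\ H$ | Numbers of deliverers, restaurants and microhubs |
| $\mathcal H$ | Set of microhub locations |
| $r=m/\Lambda$ | Driving distance available per order |
| $Z(\gamma,\rho)$ | Zone of width $\rho$ around route $\gamma$ |
| $P,\ K$ | Period and batch limit of a zoned policy |
| $T_{\mathcal H}(p)$ | Optimal promise at on-time rate $p$ |
| $\Theta_{\mathcal H}(p)$ | Covering scale in (1) |
| $L(A),\ \Phi_{\mathcal H}(p)$ | Local route length and pairing term in (5) |

## Appendix A. Proofs of Theorems and Propositions

### A.1 Three operations on routes

We use the following elementary facts throughout. If $\gamma$ has length at most $w$ and $\rho\le w$, then $Z(\gamma,3\rho)$ is covered by $\lceil w/\rho\rceil$ discs of radius $4\rho$. Hence
$$
\operatorname{area}Z(\gamma,3\rho)\le Cw\rho. \tag{A1}
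$$
A connected finite union of segments of total length $\ell$ can be traced by a closed route of length $2\ell$. An order carried by a plan of scale $w$ has length at most $4w$. If it is carried through a microhub, both endpoints are within $2w$ of that microhub.

Given a family of routes, assign each carried order to the first route or pair of routes that carries it. The *load* of a route is the share of orders that use it. The loads sum to at most $2$.

**Lemma 1 (touring a zone).** *Let $\gamma$ have length at most $w$, and let $0<s\le\rho\le w$.*

*(a) Some closed route of length at most $Cw\rho/s$ contains $\gamma$ and passes within $s$ of every point of $Z(\gamma,\rho)$.*

*(b) Any $K\ge1$ points of $Z(\gamma,\rho)$ lie on a closed route that contains $\gamma$ and has length at most $C(w+\sqrt{K\rho w})$.*

*Proof.* Take the closed squares of a grid of side $s$ that meet $Z(\gamma,\rho)$. They lie in $Z(\gamma,3\rho)$, so by (A1) there are at most $Cw\rho/s^2$ of them. Their boundaries form a connected set of length at most $Cw\rho/s$. Join this set to $\gamma$ by a segment of length at most $s$ and trace the result. This proves (a).

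For (b), take $s=\min\{\rho,\sqrt{\rho w/K}\}$ in (a) and add a round trip of length at most $2s$ to each point. ∎

Given routes of length at most $w$ with zones of width at most $w$, call an order *$w$-covered* if one of the following holds:

- both endpoints lie in one zone;
- each endpoint lies in some zone, $|o-d|\le w$, and $\operatorname{dist}(o,\mathcal H)\le w$.

**Lemma 2 (one transfer).** *The routes can be extended to length at most $Cw$ so that, with the same width, they carry every $w$-covered order.*

*Proof.* Let $\mathcal H'$ be a maximal subset of $\mathcal H$ with pairwise distances at least $w$. A disc of radius $5w$ contains at most $121$ of its points. Add to each route a round trip from its starting point to every point of $\mathcal H'$ within distance $5w$.

For a covered order of the second kind, some point of $\mathcal H'$ is within $2w$ of $o$, and hence within $3w$ of $d$. That point is within $5w$ of the starting points of both routes concerned, so both extended routes visit it. ∎

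**Lemma 3 (merging).** *Let $k\ge1$ and $0<\varepsilon<1$. Suppose that at most $km$ routes of length at most $w$ carry a share $p$, and that each is within distance $w$ of one of $m$ anchor points. Then $m$ routes of length at most $Ckw/\varepsilon$ carry a share at least $p-\varepsilon$ with the same width.*

*Proof.* Assign each route to such an anchor. At each anchor, divide the routes into groups of size $\lceil2k/\varepsilon\rceil$, with at most one smaller group. Join each group into one route through the anchor. Carried orders remain carried, and there are at most $m+\varepsilon m/2$ groups.

If there are $m+s$ groups with $s>0$, delete the $s$ with the smallest loads. The share lost is at most $2s/(m+s)\le\varepsilon$. ∎

### A.2 Proof of Theorem 1

The first step extracts deterministic routes from an arbitrary policy.

**Lemma 4.** *Suppose that a policy has on-time rate at least $p$ for the promise $w$.*

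*(a) For $0<\rho\le w$ and $0<\theta\le1$, there are $m$ routes of length at most $Cw$ that, with width $2\rho$, fail to carry a share of at most*
$$
(1+\theta)(1-p)+\frac{5r}{\theta\rho}.
$$

*(b) For every $\delta>0$, there are $m$ single-point routes that, with width $w$, carry a share at least $p-\delta$.*

*Proof.* (a) Let $u$ be the infimum of the share of orders that are not $2w$-covered, over all families of $m$ routes of length at most $2w$ with width $2\rho$.

Fix a horizon $t$ and a grid of half-open squares of side $\rho$. The *record* of a realization lists the square occupied by each deliverer at the times $j\rho$, for $0\le j\le\lceil(t+w)/\rho\rceil$. Each square has nine possible successors, and the initial positions are deterministic. All records therefore belong to a deterministic set $\mathcal R$ with
$$
|\mathcal R|\le 9^{\,m\lceil(t+w)/\rho\rceil}.
$$
For $\omega\in\mathcal R$, let $y_i^\omega$ interpolate linearly in time between the centers of the squares listed for deliverer $i$. Its speed is at most $\sqrt2$. Every trajectory with this record stays within $2\rho$ of $y_i^\omega$ on $[0,t+w]$.

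Let $U_\omega$ be the set of triples $(s,o,d)$ with $s\in[0,t]$ such that $(o,d)$ is not $2w$-covered by the routes $y_i^\omega([s,s+w])$ with width $2\rho$. This is a deterministic Borel set. The number $\xi_\omega$ of orders whose arrival time and endpoints fall in $U_\omega$ is therefore Poisson, with mean at least $\Lambda tu$.

Suppose that the realized record is $\omega$, and consider an on-time order arriving at time $s\le t$. Both of its endpoints are visited during $[s,s+w]$. Either one deliverer visits both, or the package passes through a microhub. In the latter case $\operatorname{dist}(o,\mathcal H)\le w$ and $|o-d|\le w$. In both cases the order lies outside $U_\omega$.

The number $Y_t$ of late orders arriving in $[0,t]$ thus satisfies $Y_t\ge\min_\omega\xi_\omega$. By Jensen's inequality,
$$
\exp(-\theta\,\mathbb EY_t)\le\sum_{\omega\in\mathcal R}\mathbb E\exp(-\theta\xi_\omega)\le|\mathcal R|\exp\big(-(1-\mathrm e^{-\theta})\Lambda tu\big).
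$$
Take logarithms, divide by $\Lambda t$, and let $t\to\infty$ along a sequence that realizes the on-time rate. This gives
$$
(1-\mathrm e^{-\theta})\,u\le\theta(1-p)+(r/\rho)\ln9 .
$$
Since $1-\mathrm e^{-\theta}\ge\theta/(1+\theta)$ and $2\ln9<5$, the infimum $u$ is strictly below the bound in (a). Choose a family that meets this bound and apply Lemma 2.

(b) Let $x_i(s)$ be the position of deliverer $i$. If an on-time order arriving at $s$ is collected by deliverer $i$, then $|x_i(s)-o|+|o-d|\le w$. Both endpoints therefore lie in the disc $D_i(s)$ of radius $w$ around $x_i(s)$.

The positions are continuous and adapted, hence predictable. By the compensation formula for Poisson processes, the expected number of on-time orders arriving in $[0,t]$ is at most
$$
\Lambda\int_0^t\mathbb E\,\mu\Big(\bigcup_iD_i(s)\times D_i(s)\Big)\,\mathrm ds .
$$
Hence the supremum of $\mu(\bigcup_iD_i\times D_i)$ over all choices of $m$ discs of radius $w$ is at least $p$. ∎

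*First inequality of (2).* Take $w>T_{\mathcal H}(p)$ and put $\rho=20r/\varepsilon^2$.

If $\rho\le w$, apply Lemma 4(a) with $\theta=\varepsilon/2$. It gives routes of length at most $Cw$ that carry a share $p-\varepsilon$ with width $2\rho$. Lemma 1(a) reduces the width to $r$, at length $Cw/\varepsilon^2$. The new routes contain the old ones, so common microhubs are retained.

If $\rho>w$, apply Lemma 4(b) with $\delta=\varepsilon$. Lemma 1(a) reduces the width to $\min\{r,w\}$, at length $Cw^2/\min\{r,w\}\le Cw/\varepsilon^2$.

In both cases a plan of scale $Cw/\varepsilon^2$ carries a share at least $p-\varepsilon$, which proves the inequality.

For the converse we need to control the release rule of Section 3.2.

**Lemma 5.** *Suppose that labeled orders form a Poisson stream in which each route occurs at rate at most $\lambda$ as a pickup label, and at rate at most $\lambda$ as a drop-off label. Let $a=\lambda P$, $\eta>0$ and $K\ge2a+(1+a)/\eta$. Let $\nu$ be the mean number of labeled orders per period, and $q_j$ the number left waiting after the $j$th release. Then $\sum_{j\le n}\mathbb Eq_j\le\eta\nu n$ for every $n$.*

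*Proof.* Give each route a pickup port and a drop-off port, so that each order uses two ports. For a port $x$ and period $j$, let $A_x(j)$, $D_x(j)$ and $Q_x(j)$ count the orders that arrive, are released and are left waiting. Then
$$
Q_x(j)+D_x(j)=Q_x(j-1)+A_x(j),\qquad \sum_xQ_x(j)=2q_j .
$$
By maximality, each order left waiting uses a port with $D_x(j)=K$. Thus $\sum_xQ_x(j)D_x(j)\ge Kq_j$. Each $A_x(j)$ is Poisson with mean at most $a$ and is independent of the past. These means sum to $2\nu$.

Square the balance equation, sum over ports, and put $V_j=\mathbb E\sum_xQ_x(j)^2$. We obtain
$$
V_j+2K\,\mathbb Eq_j\le V_{j-1}+4a\,\mathbb Eq_{j-1}+2(1+a)\nu .
$$
Summing from the empty initial state gives $(K-2a)\sum_{j\le n}\mathbb Eq_j\le(1+a)\nu n$. ∎

*Second inequality of (2).* Take a plan of scale $w$ that carries a share $p$, and let $\rho=\min\{r,w\}$.

We first make every load at most $16/(\varepsilon m)$. If $\varepsilon m<8$, this already holds. Otherwise put $s=\lfloor\varepsilon m/4\rfloor\ge\varepsilon m/8$ and delete the $s$ routes with the smallest loads. The share lost is at most $2s/m\le\varepsilon/2$. Replace each remaining route, of load $\ell$, by $\max\{1,\lceil\ell s/2\rceil\}$ copies, and let its orders choose a copy uniformly at random. This adds at most $s$ routes, and each copy has load at most $2/s\le 16/(\varepsilon m)$.

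Give each route to one deliverer. Apply Lemma 5 with $\lambda=16/(\varepsilon r)$, $\eta=\varepsilon/2$ and the smallest admissible integer $K$. Since $\rho\le w$ and $\rho\le r$,
$$
K\rho\le C\,(w/\varepsilon+P/\varepsilon^2).
$$
Apart from microhubs on the route, a deliverer has at most $2K$ stops per period. By Lemma 1(b), the two laps take at most $C(w/\sqrt\varepsilon+\sqrt{Pw}/\varepsilon)$. This is at most $P$ when $P$ is a sufficiently large absolute multiple of $w/\varepsilon^2$, so the zoned policy is feasible.

An order released at its first opportunity is delivered within $3P$. By Lemma 5, the other labeled orders form a long-run fraction of at most $\varepsilon/2$. The on-time rate for the promise $3P$ is therefore at least $p-\varepsilon$.

The last assertion of the theorem follows by applying both constructions with $\varepsilon/2$. ∎

### A.3 Proof of Proposition 1

Consider the expected empirical distribution of the waiting times of orders arriving in $[0,t]$, normalized by $\Lambda t$. Along a sequence $t\to\infty$, it converges weakly to a law $F$ on $[0,\infty]$. An order that arrives before $t-z$ and has waiting time $x$ is outstanding for at least $\min\{x,z\}$ before time $t$. Hence $\int\min\{x,z\}\,\mathrm dF\le W$ for every $z$, and $F$ has mean at most $W$.

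For $1\le k\le J$, let $w_k$ be $R$ plus the $(1-2^{-k})$-quantile of $F$, and put $w_{J+1}=R$. Then
$$
\sum_{k\le J+1}2^{-k}w_k\le R+2W. \tag{A2}
$$
For $k\le J$, the policy has on-time rate at least $F([0,w_k))\ge1-2^{-k}$ for the promise $w_k$.

Put $\rho_k=\min\{w_k,2^kr\}$. For $k\le J$, apply Lemma 4(a) with $\theta=1$ if $2^kr\le w_k$, and Lemma 4(b) otherwise. This gives $m$ routes of length at most $Cw_k$ that, with width $2\rho_k$, miss a share of at most $7\cdot2^{-k}$. For $k=J+1$ we have $\rho_k=R$, and a single route at the center of the square carries everything.

Let class $k$ consist of the orders carried by family $k$ and by no earlier family. Its share is $\mu_k\le14\cdot2^{-k}$. Ignore classes of share zero. Replace a route with class-$k$ load $\ell$ by $\max\{1,\lceil\ell m/(2\mu_k)\rceil\}$ copies. There are then at most $2m$ routes for class $k$, each used at rate at most $2\mu_k/r\le28/\rho_k$. Give at most two of them to each deliverer.

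Operate class $k$ with period $P_k$, taking $\eta=1$ in Lemma 5. By Lemma 1(b), this requires at most $C(w_k+\sqrt{P_kw_k})$ driving time per deliverer and period. Projecting the tours onto the square does not lengthen them and fixes all stops and microhubs, so we may assume that they stay in the square.

Divide time into frames of $J+1$ slots, each of length $3R$. In slot $k$, a deliverer spends at most $2R$ returning to the point where the class-$k$ work was interrupted, and then continues that work for time $R$. Packages of other classes stay on board. If $P_k$ is a whole number of frames, it contains working time $P_k/(3J+3)$. Since $w_k\ge R$, some such $P_k\le CJ^2w_k$ suffices.

By Lemma 5, the mean waiting time in class $k$ is at most $4P_k$. Averaging over the classes and using (A2) gives $\sum_k4\mu_kP_k\le CJ^2(W+R)$. ∎

### A.4 Proof of Theorem 2

*Part (a).* Constants in this part may depend on $\varepsilon$. Suppose first that $T_{\rm all}(p)>0$. By Theorem 1, some plan of scale $w\le CT_{\rm all}(p)$ carries a share $p-\varepsilon/3$ when transshipment is unrestricted. Its width $\rho=\min\{r,w\}$ satisfies $w/\rho\le Cb$.

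Tile the plane by half-open squares of side $w$, and consider only squares that contain the origin of a carried order. For such a square $S$, let $\mathcal C_S$ be the set of routes that start within $3w$ of $S$. Let $m_S=|\mathcal C_S|$, and let $N_S$ be the number of restaurants in $S$. A carried order with origin in $S$ uses only routes of $\mathcal C_S$. Moreover,
$$
\sum_Sm_S\le64m,\qquad \sum_SN_S\le N .
$$

If $S$ receives a microhub, take a copy of each route in $\mathcal C_S$ and extend it to that microhub. These $m_S$ routes have length at most $Cw$ and carry all previously carried orders from $S$.

If $S$ receives no microhub, put
$$
x_S=\min\{m_S,\ b,\ \sqrt{N_S}\},\qquad y_S=\min\{m_S,\ b\}.
$$
The destinations of the carried orders from $S$ lie within $\rho$ of one route of length at most $Cy_Sw$. To obtain it, either join the routes of $\mathcal C_S$, or sweep the $4w$-neighborhood of $S$ using Lemma 1(a). Likewise, their origins lie within $\rho$ of one route of length at most $Cx_Sw$. The third option here is a tour of the restaurants in $S$, given by Lemma 1(b). Both routes stay within $Cw$ of $S$.

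Let $g=\lceil G\rceil$. Cut the origin route into $\lceil x_S/g\rceil$ equal pieces and the destination route into $\lceil y_S/g\rceil$ equal pieces. Join every piece of the first to every piece of the second. The resulting routes have length at most $Cgw$ and carry these orders directly. Their number is at most $x_Sy_S/g^2+3m_S$.

It remains to place the microhubs so that
$$
\sum_{S\text{ without a microhub}}x_Sy_S\le Cg^2m. \tag{A3}
$$
By (3), at least one of four cases holds.

1. $m/(H+1)\le g^2$. Use the $H$ squares with the largest $m_S$. Every other square has $x_S\le m_S\le64g^2$.
2. $N/(H+1)\le g^4$. Use the $H$ squares with the largest $N_S$. Every other square has $x_S\le\sqrt{N_S}\le g^2$.
3. $b\le g^2$. Use no microhub. Every square has $x_S\le g^2$.
4. $Nb/m\le g^4$. Use no microhub. A square with $\sqrt{N_S}>g^2$ has $x_Sy_S\le bN_S/g^2$, so these squares contribute at most $bN/g^2\le g^2m$. Every other square has $x_S\le g^2$.

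Since $\sum_Sy_S\le64m$, each case gives (A3).

We now have at most $Cm$ routes of length at most $Cgw$. Each is within $Cw$ of one of the $m$ original starting points. Lemma 3 gives $\Theta_{\mathcal H}(p-2\varepsilon/3)\le Cgw$, and Theorem 1 gives the claim.

If $T_{\rm all}(p)=0$, run case 3 with any $0<w\le r$ and let $w\to0$.

*Part (b).* Put
$$
k=4\lceil h\rceil\le8h,\qquad m_0=\lfloor m/k\rfloor,\qquad n=\min\{m_0,\ \lfloor\sqrt{N/k}\rfloor\}.
$$
Since $G\ge4$, we have $n\ge1$ and $\sqrt n\ge cG$.

Take $k$ unit squares, called towns, at mutual distances above $10m$. Each town has restaurants at the centers of an $n\times n$ grid. An order chooses a town uniformly, and then independently a uniform restaurant and a uniform destination in that town. Let $\Lambda=mm_0$. Then there are at most $N$ restaurants, $r=1/m_0$, and $\Lambda/m=m_0\le b$.

Divide each town into $m_0$ horizontal strips, and connect the midline of each strip to the town center. These routes show that $\Theta_{\rm all}(1)\le C$. By Theorem 1, $T_{\rm all}(p)\le C_p$ for every $p<1$.

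Now let $|\mathcal H|\le H$, and consider a plan of scale $w\in[1,m]$. Each microhub serves at most one town, so the share carried through microhubs is at most $H/k\le1/4$.

Each zone also meets at most one town. By (A1), it contains a fraction at most $Cw/m_0$ of that town's destinations. It contains a fraction at most $Cw/n$ of the restaurants, because their grid cells lie within $r+1/n\le2/n$ of the route. The share carried directly is therefore at most
$$
\frac mk\cdot\frac{Cw}{m_0}\cdot\frac{Cw}{n}\le\frac{Cw^2}{n}.
$$
Since $m\ge\sqrt n$, it follows that $\max\{1,\Theta_{\mathcal H}(0.4)\}\ge c\sqrt n$.

Finally, orders of length at most $x$ have share at most $\pi x^2$, so $T_{\mathcal H}(1/2)\ge c$. Together with Theorem 1, this gives $T_{\mathcal H}(1/2)\ge c\sqrt n\ge cG$. ∎

### A.5 Proof of Theorem 3

Constants in this proof may depend on $\kappa$ and $\varepsilon$. We show that, for $0<\varepsilon<(4\kappa^3)^{-2}$,
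$$
\Phi_{\mathcal H}(1-4\kappa^3\sqrt\varepsilon)\le C\,\Theta_{\mathcal H}(1-\varepsilon),\qquad
\Theta_{\mathcal H}(1-4\varepsilon)\le C\,M(\varepsilon). \tag{A4}
$$
The theorem then follows from Theorem 1 and $\Theta_{\rm all}\le\Theta_{\mathcal H}$, with the first inequality of (A4) applied at $2\varepsilon$.

*Preliminaries.* A plan that carries more than half of the orders has scale at least $\sigma/(4\kappa)$. At the cost of a constant factor, we may therefore assume that all scales $w$ below are at least $\sigma$.

Call a block $S\times S'$ *short* if $\operatorname{dist}(S,S')\le\kappa\sigma/\varepsilon$. By Markov's inequality, orders longer than $\kappa\sigma/\varepsilon$ have share at most $\varepsilon$. All other orders lie in short blocks. Each square occurs in at most $C$ short blocks.

Suppose that $r>\sigma$. Then $L$ vanishes on subsets of a square, so $\Phi_{\mathcal H}=0$. Also, zones have width $\rho\ge\sigma$. After the zones are widened to $(1+\kappa/\varepsilon)\rho$, every carried order of length at most $\kappa\sigma/\varepsilon$ is carried directly. Lemma 1(a) restores the width at a constant-factor cost in length. Thus $\Theta_\emptyset(1-2\varepsilon)\le C\Theta_{\rm all}(1-\varepsilon)$, and (A4) holds.

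From now on let $r\le\sigma\le w$, so that zones have width $r$. Let $S^+$ be the closed square of side $3\sigma$ concentric with $S$. Given a plan with routes $\gamma_i$ and zones $Z_i$, define $a_i(S)$ as $\sigma$ plus the length of $\gamma_i$ in $S^+$ if $Z_i$ meets $S$, and as zero otherwise. For every $i$ and every set $I$ of indices,
$$
\sum_Sa_i(S)\le Cw,\qquad L\Big(S\cap\bigcup_{i\in I}Z_i\Big)\le C\sum_{i\in I}a_i(S). \tag{A5}
$$
The first bound holds because $Z_i$ meets at most $Cw/\sigma$ squares, by (A1), and the squares $S^+$ have bounded overlap.

For the second, discard the indices whose zones miss $S$. If any remain, take the boundary of $S^+$ and the parts of the remaining routes inside $S^+$. Join each route that lies wholly inside to the boundary by one segment. The result is connected, has the stated length, and passes within $r$ of every point in question.

*First inequality of (A4).* Take a plan of scale $w$ that misses a share of at most $\varepsilon$. For a short block $e=S\times S'$, let $F$ be the part of $S$ farther than $2w$ from $\mathcal H$, and let $\mu_e=\mu(F\times S')$. Orders in $F\times S'$ can only be carried directly. Blocks that are not short, or have $\mu_e=0$, receive the empty rectangle.

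In any other block, the conditional law of $\mu$ on $F\times S'$ is within a factor $\kappa^2$ of a product probability measure $\alpha_e\otimes\beta_e$. Let $\eta_e^2$ be the $\alpha_e\otimes\beta_e$-measure of the pairs outside $\bigcup_iZ_i\times Z_i$. Then $\sum_e\mu_e\eta_e^2\le\kappa^2\varepsilon$, and the Cauchy–Schwarz inequality gives
$$
\sum_e\mu_e\eta_e\le\kappa\sqrt\varepsilon. \tag{A6}
$$

If $\eta_e\ge1/2$, take the empty rectangle. Otherwise write $a_{ie}=a_i(S)+a_i(S')$, and for $y\in S'$ put
$$
A(y)=F\cap\bigcup_{i:\,y\in Z_i}Z_i,\qquad \deg(y)=\sum_{i:\,y\in Z_i}a_{ie}.
$$
By Markov's inequality, the set $Y=\{y:\alpha_e(A(y))\ge1-\eta_e\}$ has $\beta_e(Y)\ge1-\eta_e$. The function $\deg$ takes finitely many values. Let $y_0$ minimize it over $Y$, and put $\ell=\deg(y_0)>0$. Set $A_e=A(y_0)$. By (A5), $L(A_e)\le C\ell$.

To construct $B_e$, let $\tau=\ln(3/\varepsilon)$ and select each index $i$ independently with probability $\min\{1,\tau a_{ie}/\ell\}$. A point $y\in Y$ lies in no selected zone with probability at most $\exp(-\tau\deg(y)/\ell)\le\varepsilon/3$. The expected sum of the selected $a_{ie}$ is at most $\tau\sum_ia_{ie}^2/\ell$.

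By Markov's inequality, some selection misses a subset of $Y$ of $\beta_e$-measure at most $\varepsilon$ and has sum at most $3\tau\sum_ia_{ie}^2/\ell$. Let $B_e$ be the part of $S'$ in the selected zones. By (A5),
$$
L(A_e)L(B_e)\le C\sum_ia_{ie}^2 .
$$
Summing over short blocks and using (A5) again,
$$
\sum_eL(A_e)L(B_e)\le C\sum_i\Big(\sum_ea_{ie}\Big)^2\le Cmw^2 .
$$

In each short block, the chosen rectangle misses a subset of $F\times S'$ of share at most $\kappa^2\mu_e(2\eta_e+\varepsilon)$. This also holds when $\eta_e\ge1/2$. By (A6), the orders that lie in no rectangle and whose origins are farther than $2w$ from $\mathcal H$ have share at most
$$
\varepsilon+\kappa^2(2\kappa\sqrt\varepsilon+\varepsilon)\le4\kappa^3\sqrt\varepsilon .
$$
Thus (5) holds at scale $Cw$ with $p=1-4\kappa^3\sqrt\varepsilon$.

*Second inequality of (A4).* Take $w>M(\varepsilon)$. Choose a plan of scale $w$ that carries a share $1-\varepsilon$ with unrestricted transshipment, and rectangles that satisfy (5) with $p=1-\varepsilon$. By Lemma 2, applied with $4w$, there are $m$ routes of length at most $Cw$ that use only $\mathcal H$ and carry the orders of this plan whose origins are within $w$ of $\mathcal H$.

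Intersect each $A_e$ and $B_e$ with $\bigcup_iZ_i$, and keep only the short blocks in which both sets remain nonempty. Put $x_e=L(A_e)+\sigma$ and $y_e=L(B_e)+\sigma$. There are routes of lengths at most $x_e$ and $y_e$ that pass within $r$ of all of $A_e$ and $B_e$, respectively. By projection, we may take them inside the two closed squares of the block. From (A5), (5) and $\sigma\le w$,
$$
\sum_e(x_e+y_e)\le Cmw,\qquad \sum_ex_ey_e\le Cmw^2. \tag{A7}
$$

If $x_e+y_e>w$, cut the two routes into pieces of length at most $w$, and join every piece of the first to every piece of the second. This produces at most $x_ey_e/w^2+2(x_e+y_e)/w$ routes of length at most $Cw$, which carry $A_e\times B_e$ directly.

If $x_e+y_e\le w$, attach the block to a route $\gamma_i$ whose zone meets $A_e$. An excursion from $\gamma_i$ of length at most $C(x_e+y_e)$ traces both routes of the block. Divide the blocks attached to $\gamma_i$ into groups whose sums of $x_e+y_e$ are at most $2w$, with all but one sum at least $w$. Each group, together with a copy of $\gamma_i$, gives a route of length at most $Cw$ that carries the group's rectangles directly.

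By (A7), there are at most $Cm$ routes in total. Each is within $Cw$ of an original starting point, and together they carry a share at least $1-3\varepsilon$. Lemma 3 completes the proof. ∎

### A.6 Proof of Proposition 2

Put $a=R/\sqrt N$, so that $X=R\sigma/\sqrt{mr\max\{a,r\}}$. For every origin, the integral of the kernel in (4) against $\beta$ is comparable to $\sigma^2/R^2$. For every destination, its integral against $\alpha$ is at most $C\sigma^2/R^2$, because $a\le\sigma$. Consequently:

- $\mu\le C(R^2/\sigma^2)\,\alpha\otimes\beta$;
- destinations have density at most $C/R^2$;
- orders of length at most $x$ have share at most $Cx^2/\sigma^2$, and the mean length is at most $C\sigma$.

In particular, this is a gravity market with an absolute $\kappa$. From here on, constants may depend on $p$.

*Lower bound.* By Theorem 1, it suffices to bound from below the scale $w$ of a plan that carries a share $p/2$. The bound on short orders gives $w\ge c\sigma$, so after enlarging $w$ by a constant factor we may assume $w\ge\sigma$. The zones contain a share $p/2$ of the destinations, so (A1) gives $mw\min\{r,w\}\ge cR^2$. Hence
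$$
w\ge c\Big(\sigma+\frac R{\sqrt m}+\frac{R^2}{mr}\Big).
$$
If $r>\sigma$, then $X\le R/\sqrt m$ and we are done.

Let $r\le\sigma$. Orders carried through a microhub have destinations within $2w$ of it, so their share is at most $CHw^2/R^2$. By (A1), each zone $Z$ satisfies $\beta(Z)\le Cwr/R^2$. Applying (A1) to the grid cells of the restaurants in $Z$ gives $\alpha(Z)\le Cw\max\{a,r\}/R^2$. The share carried directly is therefore at most
$$
Cm\,\frac{R^2}{\sigma^2}\cdot\frac{wr}{R^2}\cdot\frac{w\max\{a,r\}}{R^2}=\frac{Cw^2}{X^2}.
$$
One of the two shares is at least $p/4$, so $w\ge c\min\{X,R/\sqrt H\}$.

*Upper bound.* Apply Theorem 3 with a fixed admissible $\varepsilon\le(1-p)/5$. Divide the city into $\lfloor\sqrt m\rfloor^2$ equal squares, sweep each by Lemma 1(a), and apply Lemma 2. This gives
$$
\Theta_{\rm all}(1-\varepsilon)\le C\Big(\sigma+\frac R{\sqrt m}+\frac{R^2}{mr}\Big).
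$$
For $H\ge1$, a grid of $\lfloor\sqrt H\rfloor^2$ microhubs gives $\Phi_{\mathcal H}(1)\le CR/\sqrt H$, with all rectangles empty.

It remains to show that $\Phi_{\mathcal H}(1-\varepsilon)\le CX$ for every $\mathcal H$. This is trivial if $r>\sigma$. Otherwise, in each of the at most $CR^2/\sigma^2$ short blocks $S\times S'$ that contain demand, let $A_e$ be the set of restaurants in $S$ and let $B_e=S'$. Lemma 1 gives $L(A_e)\le C\sigma^2/\max\{a,r\}$ and $L(B_e)\le C\sigma^2/r$. Hence $\sum_eL(A_e)L(B_e)\le CmX^2$, as required. ∎

## References

Arias-Castro, E., Donoho, D. L., Huo, X., and Tovey, C. A. (2005). Connect the dots: How many random points can a regular curve pass through? *Advances in Applied Probability*, 37(3):571–603.

Bertsimas, D. J. and van Ryzin, G. (1991). A stochastic and dynamic vehicle routing problem in the Euclidean plane. *Operations Research*, 39(4):601–615.

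Bertsimas, D. J. and van Ryzin, G. (1993). Stochastic and dynamic vehicle routing with general demand and interarrival time distributions. *Advances in Applied Probability*, 25(4):947–978.

Cachon, G. P., Cetin, B., and Yu, S. H. (2026). Service location flexibility in dynamic vehicle routing. arXiv:2611.31596.

Daganzo, C. F. (1978). An approximate analytic model of many-to-many demand responsive transportation systems. *Transportation Research*, 12(5):325–333.

Daganzo, C. F. (1987). The break-bulk role of terminals in many-to-many logistic networks. *Operations Research*, 35(4):543–555.

Gørtz, I. L., Nagarajan, V., and Ravi, R. (2011). Minimum makespan multi-vehicle dial-a-ride. arXiv:1102.5450.

Nakao, Y. and Nagamochi, H. (2008). Worst case analysis for pickup and delivery problems with transfer. *IEICE Transactions on Fundamentals*, E91-A(9).

Neely, M. J. (2009). Delay analysis for maximal scheduling with flow control in wireless networks with bursty traffic. *IEEE/ACM Transactions on Networking*, 17(4).

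Shi, L. and Xu, Z. (2024). Analysis of transshipment in three-sided meal delivery services via microhubs. arXiv:2408.01047.

Shmoys, D. and Talwar, K. (2008). A constant approximation algorithm for the a priori traveling salesman problem. In *Integer Programming and Combinatorial Optimization*.

Waisanen, H. A., Shah, D., and Dahleh, M. A. (2006). Minimal delay in controlled mobile relay networks. Conference paper, Massachusetts Institute of Technology.

Waisanen, H. A., Shah, D., and Dahleh, M. A. (2008). A dynamic pickup and delivery problem in mobile networks under information constraints. *IEEE Transactions on Automatic Control*, 53(6):1419–1433.
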